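# UNIQUENESS OF THE METHOD OF MOMENTS ESTIMATOR FOR SMALL AREA INFERENCE WITH BINARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical best predictor (EBP) of Jiang and Lahiri (2001) is computed from a solution of moment equations for a mixed logistic model. We ask when these equations determine the parameters. For area level covariates and equal sample sizes there is a sharp threshold $\epsilon^*\approx0.00462$. A solution whose marginal success probabilities all lie in $[\epsilon^*,1-\epsilon^*]$ is the only solution, whatever the covariates and the variance of the random effects. The statement is false for every smaller constant. With unequal sample sizes, no interval of probabilities guarantees uniqueness, but a simple reweighting restores it with the same threshold. Within the threshold, the relative savings loss (RSL) of the EBP is $O(m^{-1})$, where $m$ is the number of small areas. In the counterexamples, no estimator based on the moment statistics makes the RSL tend to zero at every parameter value.

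*Key words and phrases:* Empirical best predictor, heat equation, identifiability, method of moments, mixed models, relative savings loss.

## 1. Introduction

Sample surveys often supply only a few observations from each of the areas for which proportions must be reported. Mixed logistic models compensate by pooling information across areas. Jiang and Lahiri (2001), hereafter JL, developed an EBP under such a model, together with a second order unbiased estimator of its mean squared error (MSE). They estimate the parameters by the method of moments (MM) of Jiang (1998), as do later authors such as Hobza and Morales (2016).

This theory assumes that the expected values of the moment statistics determine the parameters. Jiang (1998) proved this for the model without covariates, and that is the only model for which JL verify their conditions (their Example 5.1). Identifiability of the model itself has been studied by Labouriau (2014) and, for the related Berkson error model, by Shklyar (2015). It does not settle the matter, because a finite set of moment equations can have false roots in an identifiable model (Domínguez and Lobato (2004)). We know of no earlier uniqueness theorem, or counterexample, for the MM equations with a general covariate.

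We study the question under the area level model of JL (their (3.3)). Let $h(u)=e^u/(1+e^u)$, and let $y_{i\cdot}$ be the number of successes among $n_i\ge2$ observations in area $i$, $i=1,\dots,m$.

*Model.* (i) Given $\alpha_1,\dots,\alpha_m$, the $y_{i\cdot}$ are independent Binomial$(n_i,h_i)$, where $h_i=h(x_i^t\beta+\alpha_i)$.

(ii) The $\alpha_i$ are independent $N(0,\sigma^2)$.

(iii) The known vectors $x_i$ have first component 1 and span $R^p$.

A *design* is a list of such pairs $(x_i,n_i)$. We write $N=\sum n_i$ and $\Theta=\{\theta=(\beta^t,\sigma)^t:\beta\in R^p,\ \sigma\ge0\}$.

Section 2 introduces the MM equations and a weighted version of them. Section 3 gives the threshold for uniqueness. Section 4 shows that weighting is needed when the $n_i$ differ. The consequences for the EBP are derived in Section 5. A discussion follows in Section 6, and all proofs are collected in Section 7.

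## 2. The moment equations

Put $v=\sigma^2/2$, let $\xi\sim N(0,1)$, and define
$$F(u,v)=Eh(u+\sigma\xi),\qquad f=F',\qquad s=-f'/f .$$
Primes denote derivatives in $u$, and dots denote derivatives in $v$. Thus $F(x_i^t\beta,v)$ is the marginal success probability in area $i$. We use the known identities $\dot F=F''$ and $Eh^2(u+\sigma\xi)=F-f$ (see Shklyar (2015) and Holmes and Schofield (2022)). At $v=0$ we write $f_0=h(1-h)$ and $s_0(u)=\tanh(u/2)$.

LEMMA 2.1. *The function $s$ is odd in $u$, $|s|<1$, and $0<s'\le1/2$. Also, $F(u,v)\ge h(u-v)$.*

The MM equations, (5.16) and (5.17) in JL, become
$$\sum_i x_iy_{i\cdot}=\sum_i n_ix_iF(x_i^t\beta,v),\tag{2.1}$$
$$\sum_i y_{i\cdot}(y_{i\cdot}-1)=\sum_i n_i(n_i-1)(F-f)(x_i^t\beta,v).\tag{2.2}$$
Divide the $i$-th term on each side of (2.2) by $n_i-1$, and subtract the result from the first equation in (2.1). This gives
$$\sum_i\frac{y_{i\cdot}(n_i-y_{i\cdot})}{n_i-1}=\sum_i n_if(x_i^t\beta,v).\tag{2.3}$$
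We call (2.1) and (2.3) the *weighted equations*, and denote the vector of their right sides, divided by $N$, by $M_N(\theta)$. The corresponding vector for (2.1) and (2.2) is $M_N^\circ(\theta)$. When the $n_i$ are equal, the two systems differ by an invertible linear transformation and have the same solutions.

Let $f_i,s_i,s_i'$ denote values at $(x_i^t\beta,v)$. The Jacobian matrix of $M_N$ with respect to $(\beta,v)$ has the positive definite block $N^{-1}\sum n_if_ix_ix_i^t$. Since $f''=f(s^2-s')$, the Schur complement of this block is
$$S(\beta,v)=\min_{\gamma\in R^p}\frac1N\sum_i n_if_i\{(s_i-x_i^t\gamma)^2-s_i'\}.\tag{2.4}$$
The Jacobian determinant has the sign of $S$. Without covariates the squares can be made to vanish, so $S<0$. With covariates they measure how far $s$ is from linear, and they may reverse the sign.

## 3. A sharp threshold for uniqueness

Let
$$\lambda_\pm(u)=s_0(u)\pm\sqrt{s_0'(u)}=\frac{\sinh(u/2)\pm2^{-1/2}}{\cosh(u/2)} .$$
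Define positive constants $a$, $L$ and $\epsilon^*$ by
$$\frac1a=\max_{u>0}\frac{\lambda_-(u)}u=\frac{\lambda_+(L)}L,\qquad \epsilon^*=\frac1{1+e^L}.\tag{3.1}$$
The function $\lambda_+(u)/u$ decreases strictly from $\infty$ to 0, so $L$ is well defined. Numerically, $a\approx4.943$, $L\approx5.372$ and $\epsilon^*\approx0.00462$.

THEOREM 3.1. *The following hold for every design.*

i) *$M_N$ is one-to-one on $\Theta^*=\{\theta\in\Theta:\max_i|x_i^t\beta|\le L+\sigma^2\}$. Its Jacobian is nonsingular at the points of $\Theta^*$ with $\sigma>0$.*

ii) *Suppose that $\theta_0\in\Theta$ satisfies*
$$\epsilon^*\le F(x_i^t\beta_0,v_0)\le1-\epsilon^*,\qquad1\le i\le m.\tag{3.2}$$
*Then $\theta_0\in\Theta^*$, and $M_N(\theta)\ne M_N(\theta_0)$ for every other $\theta\in\Theta$.*

Part ii) places no restriction on the competing value $\theta$. It can also be applied to an estimate. If a computed solution of the weighted equations has all its fitted marginal probabilities between 0.5% and 99.5%, then these equations have no other solution.

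THEOREM 3.2. *Let $0<\epsilon<\epsilon^*$ and $n\ge2$. There is a design with $p=2$, rational covariates and all $n_i=n$ for which $M_N(\theta_0)=M_N(\theta_1)$ for some $\theta_0\ne\theta_1$. These may be chosen with $\sigma_0,\sigma_1>0$ and with all marginal probabilities, under both, in $(\epsilon,1-\epsilon)$.*

Theorem 3.1 rests on two lemmas that do not involve the design.

LEMMA 3.1. *If $v>0$ and $|u|\le L+2v$, then*
$$\left(s(u,v)-\frac u{a+2v}\right)^2<s'(u,v).$$

LEMMA 3.2. *Let $0\le v_1<v_2$, $A_j=a+2v_j$, and*
$$\tau=\frac{2\,(u_1/A_1-u_2/A_2)}{\log(A_2/A_1)} .$$
*If either $|u_1|\le L+2v_1$ or $\epsilon^*\le F(u_2,v_2)\le1-\epsilon^*$, then*
$$f(u_1,v_1)+\tau F(u_1,v_1)>f(u_2,v_2)+\tau F(u_2,v_2).\tag{3.3}$$

The essential feature of (3.3) is that $\tau$ is linear in $(u_1,u_2)$. When $u_1$ and $u_2$ are the linear predictors of two solutions, $\tau$ is linear in $x_i$. By (2.1), the terms in $F$ then cancel on summing over the areas, and what remains contradicts (2.3). We obtain Lemma 3.1 from the maximum principle, and Lemma 3.2 by integrating along a curve. This plan is borrowed from the proof of the Harnack inequality by Li and Yau (1986).

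For very rare outcomes (3.2) may fail. The same method gives a result on a restricted parameter space, with no lower bound on the probabilities.

THEOREM 3.3. *For every design, $M_N$ is one-to-one on $\{\theta\in\Theta:\max_ix_i^t\beta\le-1-\sigma^2\}$.*

## 4. The unweighted equations with unequal sample sizes

Area $i$ has weight $n_i$ in (2.1) and weight $n_i(n_i-1)$ in (2.2). A large area can therefore dominate (2.2) while having little influence on (2.1). Because of this, the original equations have no threshold.

THEOREM 4.1. *Let $J$ be any nonempty open subinterval of $(0,1)$. There is a design with $p=3$ and rational covariates for which $M_N^\circ(\theta_0)=M_N^\circ(\theta_1)$ for some $\theta_0\ne\theta_1$. These may be chosen with $\sigma_0,\sigma_1>0$ and with all marginal probabilities, under both, in $J$.*

*Example* 4.1. Take $J=(0.49,0.51)$. The original equations cannot separate $\theta_0$ from $\theta_1$, although every marginal probability is close to one half. By Theorem 3.1, the weighted equations identify both values on the same design.

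## 5. Consequences for the empirical best predictor

The best predictor of $h_i$ is $\psi_i(y_{i\cdot},\theta)=E_\theta(h_i\mid y_{i\cdot})$, and the EBP is $\hat h_i=\psi_i(y_{i\cdot},\hat\theta)$. Following JL, we compare the EBP with the sample proportion through the RSL of Efron and Morris (1973),
$$\mathrm{RSL}_i(\theta)=\frac{E_\theta\{\hat h_i-\psi_i(y_{i\cdot},\theta)\}^2}{E_\theta\{y_{i\cdot}/n_i-\psi_i(y_{i\cdot},\theta)\}^2}.$$

THEOREM 5.1. *Let $m\to\infty$. Suppose that $|x_i|\le K$ and $n_i\le K$ for a constant $K$, and that $\liminf\lambda_{\min}(N^{-1}\sum n_ix_ix_i^t)>0$. Let $\theta_0$ be fixed, with $\sigma_0>0$, and suppose that* (3.2) *holds. There are constants $c,\delta>0$ such that, for large $m$,*

i) *$|M_N(\theta)-M_N(\theta_0)|\ge c\min(|\theta-\theta_0|,1)$ for all $\theta\in\Theta$;*

ii) *$M_N(\Theta)$ contains the ball of radius $\delta$ about $M_N(\theta_0)$.*

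*Let $\hat\theta$ solve the weighted equations whenever a solution exists, and be arbitrary otherwise. Then $\max_i\mathrm{RSL}_i(\theta_0)=O(m^{-1})$.*

*Note.* Property i) implies conditions (5.20), (5.22) and (5.25) of JL. The theorem also applies with one area deleted, so ii) gives their (5.26). For equal $n_i$, all the hypotheses under which JL derive their MSE estimator are thus verified in the presence of covariates.

When uniqueness fails, no rule for choosing a root from the moment statistics can repair it.

THEOREM 5.2. *Take a design and values $\theta_0,\theta_1$ from Theorem* 3.2 *or Theorem* 4.1*, and use $r$ independent copies of the design. Let $\hat\theta$ be any function of $r$ and the left sides of* (2.1) *and* (2.2)*. Then*
$$\liminf_{r\to\infty}\max\{\mathrm{RSL}_1(\theta_0),\mathrm{RSL}_1(\theta_1)\}>0 .$$

## 6. Discussion

The results favor (2.3) over (2.2). It requires no extra computation, and the uniqueness of a solution can be checked from the fitted probabilities. The constant $\epsilon^*$ describes the worst design, so a particular design may have a unique solution well outside (3.2). The failures are due to the choice of statistics: the model itself is identifiable for every design (see the proof of Theorem 5.2).

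Theorems 3.1 and 3.3 concern expectations only, and so they extend to categorical unit level covariates. One divides each area into cells with a common covariate vector, and lets $i$ in (2.1) and (2.3) run over the cells with at least two observations. The covariates of these cells must span $R^p$. Our argument does not cover covariates that vary continuously within an area, and we have not compared the efficiencies of the two systems.

## 7. Proofs

Throughout, $q=1-h$ and $\kappa=(h^2)'=2h^2q$. For a constant $\tau$, put $B=f+\tau F$. Along a differentiable curve $u(v)$, the heat equation gives
$$\frac{d}{dv}B(u(v),v)=f\{(s-\tau)(s-\dot u)-s'\}.\tag{7.1}$$
On a level curve of $F$ we have $\dot u=s$. Hence $B$, and in particular $f$, decreases strictly along such a curve. We also use the change of measure
$$E\,\omega(u+2v+\sigma\xi)=e^{-u-v}E\{e^{u+\sigma\xi}\omega(u+\sigma\xi)\},\tag{7.2}$$
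valid for bounded $\omega$.

PROOF OF LEMMA 2.1. The case $v=0$ is immediate. For $v>0$, let $U$ have density proportional to $f_0(z)\exp\{-(z-u)^2/(4v)\}$. Differentiating the two factors of the convolution in turn, we get
$$s=Es_0(U),\qquad s'=Es_0'(U)-\operatorname{var}s_0(U)=\frac{\operatorname{cov}(s_0(U),U)}{2v}.$$
Since $|s_0|<1$ and $0<s_0'\le1/2$, the bounds follow. The function $s$ is odd because $f$ is even. Finally, $1-F=E\{W/(1+W)\}$ with $W=e^{-u-\sigma\xi}$, and Jensen's inequality gives $1-F\le h(v-u)$. □

The proof of Lemma 3.1 requires two elementary lemmas.

LEMMA 7.1. *We have $4.8<a<5$ and $5.2<L<1.1a$. In particular, $0<L-a<0.5$.*

PROOF OF LEMMA 7.1. With $R=\sinh(u/2)$, we have $\lambda_\pm'=(1\mp R/\sqrt2)/\{2(1+R^2)\}$. Thus $\lambda_-$ is concave where it is positive, and this region lies in $u>1.3$. At $u=\log25$ we have $R=12/5$, $\lambda_-=0.6511\ldots$ and $\lambda_-'=0.1994\ldots$. At this point $\lambda_-(u)/u>0.2$, so $a<5$. The tangent there lies below $0.2u+0.01$ for $u>0$, so $1/a\le0.2+0.01/1.3<1/4.8$.

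Next, $\lambda_+(5.2)=1.093\ldots>5.2/a$, so $L>5.2$. Since $\lambda_+$ decreases beyond 5.2, $L/a=\lambda_+(L)<1.1$. □

Define
$$\chi(u)=h^2(u)\{a^2s_0'(u)-(u-as_0(u))^2\}.$$
By (3.1) and symmetry, $\lambda_-(u)\le u/a\le\lambda_+(u)$ on $[-L,L]$. Hence $\chi\ge0$ on this interval. Also, $\chi(L)=0$.

LEMMA 7.2. *For every $r>0$,*
$$\Xi(r)\equiv\chi(L+r)+\chi(L-r)+r\int_{L-r}^{L+r}h^2(u)\,du>0 .$$

PROOF OF LEMMA 7.2. First let $r\ge3/2$. We have $L-as_0(L)=a\sqrt{s_0'(L)}<0.53$. Thus $0<u-as_0(u)<r+0.53$ at $u=L+r$, and $\chi(L+r)\ge-(r+0.53)^2$. For $u<-L$ we have $\chi(u)\ge-u^2e^{2u}>-0.001$, so $\chi(L-r)>-0.001$ in all cases. Since $h^2\ge1-2e^{-u}$, the integral is at least $r+3/2-2e^{-3.7}>r+1.45$. Therefore $\Xi(r)>0.39r-0.282>0$.

Now let $r\le3/2$. Put $d=u-a$ and $G=1-h^2$. Direct calculation gives $G'=-\kappa$ and
$$\kappa'=-\kappa(1-3q),\qquad\kappa''=\kappa(1-9q+12q^2),\qquad\kappa'''=-\kappa(1-21q+72q^2-60q^3).$$
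It also gives $\chi=\zeta-d^2$, where $\zeta=d^2G-2ad\kappa-a^2\kappa'$. As $\chi(L)=0$,
$$\Xi(r)=\int_{-r}^r(r-|z|)\,\zeta''(L+z)\,dz-r\int_{L-r}^{L+r}G(u)\,du.\tag{7.3}$$
Here $\zeta''=2G-4d\kappa-(d^2+4a)\kappa'-2ad\kappa''-a^2\kappa'''$. Using $G\ge\kappa$, we obtain
$$\frac{\zeta''}\kappa\ge2+4(a-d)+(a-d)^2-q\{3d^2+12a-6ad(3-4q)+21a^2\}.$$
For $|u-L|\le3/2$ we have $-1.5\le d\le2$, so the expression in braces is at most $12+60+135+525=732$. If $u\le L$, then $a-d\ge4.3$ and $q<0.025$. If $u\ge L$, then $a-d\ge2.8$ and $q<0.006$. In both cases $\zeta''\ge16\kappa$. Since $\kappa/G=2h^2/(1+h)>0.95$, it follows that $\zeta''\ge15G$.

The function $G$ decreases, so the part $z\le0$ alone shows that the first integral in (7.3) is at least $7.5r^2G(L)$. Since $-G'/G\le1$, the term subtracted in (7.3) is at most $(1+e^{3/2})r^2G(L)<5.5r^2G(L)$. □

PROOF OF LEMMA 3.1. With $A=a+2v$, let
$$w=f\{A^2s'-(As-u)^2\}=-(A^2f''+2Auf'+u^2f).$$
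We must show that $w>0$. Differentiation gives
$$\dot w-w''=2f>0.\tag{7.4}$$
Thus $w-2vf$ solves the heat equation. It is bounded for bounded $v$, so
$$w(u,v)=Ew(u+\sigma\xi,0)+\sigma^2f(u,v).$$
Note that $e^uw(u,0)=\chi(u)$ and $e^uf_0(u)=h^2(u)$. By (7.2), integration by parts and the symmetry of $\xi$,
$$\begin{aligned}e^{L+v}w(L+2v,v)&=E\chi(L+\sigma\xi)+\sigma^2Eh^2(L+\sigma\xi)\\&=E\Big\{\chi(L+\sigma\xi)+\sigma\xi\int_L^{L+\sigma\xi}h^2(u)\,du\Big\}=\tfrac12E\,\Xi(\sigma|\xi|).\end{aligned}$$
This is positive for $v>0$ by Lemma 7.2. Since $w$ is even in $u$, it is positive on both lines $|u|=L+2v$, $v>0$. Also, $w(u,0)\ge0$ for $|u|\le L$.

Suppose that $w\le0$ at a point with $v=V>0$ and $|u|\le L+2V$. Then the minimum of $w$ over $\{0\le v\le V,\ |u|\le L+2v\}$ is attained at a point with $v>0$ and $|u|<L+2v$. At that point $\dot w\le0\le w''$, contrary to (7.4). □

PROOF OF LEMMA 3.2. Changing the signs of $u_1$ and $u_2$ changes the sign of $\tau$. It preserves the hypotheses and (3.3), because $F(-u,v)=1-F(u,v)$. So we may assume that $\tau\ge0$. Join the two points by the curve
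$$u(v)=(a+2v)z(v),\qquad z(v)=\frac{u_1}{A_1}-\frac\tau2\log\frac{a+2v}{A_1}.$$
Then $z$ is nonincreasing and $\dot u=2z-\tau$. By (7.1),
$$\frac{dB}{dv}=f\{(s-z)^2-(z-\tau)^2-s'\}.$$
Call $v\in(v_1,v_2]$ *exceptional* if $dB/dv\ge0$ there. If no value is exceptional, (3.3) follows.

At an exceptional value, Lemma 3.1 gives $|u|>L+2v$, so $|z|>1$. If $z<-1$, then $\dot u<s<\tau$. If $z>1$ and $\tau\le s$, then $\tau\le s<\dot u$. In either case (7.1) would be negative. Thus every exceptional value satisfies
$$u(v)>L+2v\quad\text{and}\quad\tau>s(u(v),v).\tag{7.5}$$

Suppose first that $|u_1|\le L+2v_1$. Then $z\le L/a<1.1$ on the whole curve. If $v$ were exceptional, (7.5) and Lemmas 2.1 and 3.1 would give
$$\tau>s(a+2v,v)>1-2^{-1/2}>0.2 .$$
Then $\dot u<2$ on the whole curve, so $u(v)\le L+2v$. This contradicts (7.5).

Suppose next that $\pi_2\equiv F(u_2,v_2)\le1-\epsilon^*=h(L)$, and that exceptional values exist. Let $v_*$ be their infimum and $u_*=u(v_*)$. By continuity,
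$$B(u_1,v_1)\ge B(u_*,v_*),\qquad u_*\ge L+2v_*,\qquad\tau\ge s(u_*,v_*).$$
Lemma 2.1 gives $u_2\le L+v_2$, so $v_*<v_2$. It also gives $F(u_*,v_*)\ge h(L)\ge\pi_2$. Hence $F(\bar u,v_*)=\pi_2$ for some $\bar u\le u_*$. At $v=v_*$ we have $B'=f(\tau-s)\ge0$ on $[\bar u,u_*]$. Since $B$ decreases strictly along the level curve $F=\pi_2$,
$$B(u_*,v_*)\ge B(\bar u,v_*)>B(u_2,v_2).\qquad\square$$

PROOF OF THEOREM 3.1. Suppose that $M_N(\theta_1)=M_N(\theta_2)$ with $v_1\le v_2$. Put $u_{ji}=x_i^t\beta_j$. For every $\gamma\in R^p$,
$$\sum_in_i(x_i^t\gamma)\{F(u_{1i},v_1)-F(u_{2i},v_2)\}=0.\tag{7.6}$$
If $v_1=v_2$, take $\gamma=\beta_1-\beta_2$. Since $F$ increases strictly in $u$ and the $x_i$ span $R^p$, we get $\beta_1=\beta_2$.

Let $v_1<v_2$, and suppose that either $\theta_1\in\Theta^*$ or $\theta_2$ satisfies (3.2). Lemma 3.2 applies to every area, with $\tau=x_i^t\gamma$ and
$$\gamma=\frac{2(\beta_1/A_1-\beta_2/A_2)}{\log(A_2/A_1)} .$$
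Summing (3.3) with weights $n_i$ and using (7.6), we get $\sum n_if(u_{1i},v_1)>\sum n_if(u_{2i},v_2)$. This is a contradiction.

By Lemma 2.1 and symmetry, (3.2) implies $|x_i^t\beta_0|\le L+v_0$, so $\theta_0\in\Theta^*$. Both uniqueness statements now follow. For $\theta\in\Theta^*$ with $\sigma>0$, take $\gamma=\beta/(a+2v)$ in (2.4). Lemma 3.1 gives $S<0$, so the Jacobian is nonsingular. □

In the proofs of Theorems 3.2 and 4.1 we use a standard consequence of Brouwer degree theory (Deimling (1985), Chapter 1). If a $C^1$ map from a connected open subset of $R^{p+1}$ into $R^{p+1}$ is one-to-one, its Jacobian determinant cannot take both signs.

PROOF OF THEOREM 3.2. Let $L_1=\operatorname{logit}(1-\epsilon)>L$. A maximizer $b_1$ of $\lambda_-(u)/u$ satisfies $b_1=a\lambda_-(b_1)<L$. Take $b_2\in(L,L_1)$. By (3.1),
$$\lambda_-(b_1)/b_1>\lambda_+(b_2)/b_2.\tag{7.7}$$
After a small perturbation, $b_1$ and $b_2$ are rational and (7.7) still holds. Put $\rho_j=\sqrt{s_0'(b_j)}$, $D=b_2s_0(b_1)-b_1s_0(b_2)$ and $Q=b_2\rho_1+b_1\rho_2$. Then (7.7) says that $D>Q$.

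Place $m_j$ areas at each of $x=(1,b_j)^t$ and $x=(1,-b_j)^t$, $j=1,2$, and put $w_j=m_jf_0(b_j)$. At $\beta=(0,1)^t$ and $v=0$, the minimizing $\gamma$ in (2.4) has first component 0. Hence $S$ is a positive multiple of
$$\frac{w_1w_2D^2}{w_1b_1^2+w_2b_2^2}-w_1\rho_1^2-w_2\rho_2^2 .$$
At $(w_1,w_2)=(b_2\rho_2,b_1\rho_1)$ this expression equals $\rho_1\rho_2(D^2-Q^2)/Q>0$. By homogeneity and continuity, it is positive for suitable integers $m_1,m_2$. On the other hand, $S(0,0)<0$.

Both signs persist for small $v>0$. Thus $M_N$ is not one-to-one on the convex set $\{(\beta,v):\max_i|x_i^t\beta|<L_1,\ v>0\}$. Since $\dot F=-sf$, the quantity $|F-1/2|$ does not increase with $v$. All marginal probabilities on this set therefore lie in $(\epsilon,1-\epsilon)$. □

PROOF OF THEOREM 3.3. Replacing $\beta$ by $-\beta$, we may work in the convex region $u\ge1+2v$. By (7.2) and integration by parts, for $v>0$,
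$$(f''+2f'+f)(b+2v,v)=e^{-b-v}\sigma^{-2}E\{\sigma\xi\,\kappa(b+\sigma\xi)\}.$$
This has the sign of
$$\int_0^\infty r\{\kappa(b+r)-\kappa(b-r)\}e^{-r^2/(4v)}\,dr.\tag{7.8}$$
Let $b\ge1$. Since $\kappa(u)=2(e^{-2u/3}+e^{u/3})^{-3}$, the difference in braces has the sign of $2\cosh(r/3)-e^b$. It is thus first negative and then positive. Without the decreasing Gaussian factor, (7.8) would equal $\int(u-b)\kappa(u)\,du=1-b\le0$. Hence (7.8) is negative. Equivalently, $(s-1)^2<s'$ in the region, for $v>0$.

Join two points of the region with $v_1<v_2$ by a straight line, and take $\tau=2-\dot u$. Then $(s-\tau)(s-\dot u)\le(s-1)^2$, so (7.1) gives (3.3) for this $\tau$. Since the model has an intercept, $\tau$ is again of the form $x_i^t\gamma$. The proof ends as for Theorem 3.1. □

PROOF OF THEOREM 4.1. At $v=0$, the derivatives of $F-f$ in $u$ and $v$ are $\kappa$ and $\kappa'=\kappa(q-s_0)$. Taking a Schur complement, we see that the Jacobian determinant of $M_N^\circ$ in $(\beta,v)$ there has the sign of
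$$S^\circ(\beta)=\sum_in_i(n_i-1)\,\kappa(u_i)\{x_i^t\gamma-s_0(u_i)+q(u_i)\}.$$
Here $u_i=x_i^t\beta$, and $\gamma$ minimizes $\sum n_if_0(u_i)\{s_0(u_i)-x_i^t\gamma\}^2$.

Choose a bounded open interval $I$, not containing 0, whose closure is mapped into $J$ by $h$. Let $b_1<b_2<b_3$ be equally spaced rationals in $I$. As $s_0$ is strictly convex or strictly concave on $I$,
$$D\equiv s_0(b_2)-\{s_0(b_1)+s_0(b_3)\}/2\ne0 .$$
Choose an integer $T$ with $TD<-1$. Place $j^3$ areas of size 2 at each of $(1,b_1,0)^t$, $(1,b_2,1)^t$ and $(1,b_3,0)^t$. Place one area of size $j^2$ at $(1,b_2,1+T)^t$.

Take $\beta=(0,1,0)^t$ and let $j\to\infty$. The last area has vanishing relative weight in the definition of $\gamma$. So $\gamma$ tends to the vector that interpolates $s_0$ at the first three points, and the third component of that vector is $D$. Therefore
$$j^{-4}S^\circ(\beta)\to\kappa(b_2)\{TD+q(b_2)\}<0 .$$
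Fix a large $j$. At $\beta=(b_2,0,0)^t$ the least squares fit is exact, so $S^\circ>0$. Thus, for any $\eta>0$, $M_N^\circ$ is not one-to-one on the convex set $\{x_i^t\beta\in I\text{ for all }i,\ 0<v<\eta\}$. For small $\eta$, all marginal probabilities on this set lie in $J$. □

PROOF OF THEOREM 5.1. Fix $\lambda>0$ below the lower limit in the theorem. Consider the compact set of vectors $x$ with $|x|\le K$ and $\epsilon^*\le F(x^t\beta_0,v_0)\le1-\epsilon^*$. Let $\mathcal D$ consist of the probability measures $\nu$ on this set with $\lambda_{\min}(\int xx^td\nu)\ge\lambda$. It is weakly compact. Define $M_\nu$ as $M_N$, with $\int\cdots d\nu$ in place of $N^{-1}\sum n_i\cdots$. Then $M_\nu(\theta)$ and its derivatives in $\theta$ are jointly continuous in $(\nu,\theta)$. The proof of Theorem 3.1 applies to $M_\nu$ with integrals in place of sums. It suffices to prove i) and ii) uniformly over $\mathcal D$.

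By compactness, the inverse Jacobians at $\theta_0$, and the second derivatives near $\theta_0$, are uniformly bounded. The inverse function theorem then gives ii), and gives i) in a fixed neighborhood of $\theta_0$. Compactness and Theorem 3.1 ii) extend i) to any bounded subset of $\Theta$.

It remains to treat large $|\theta|$. Since $f\le(2\pi\sigma^2)^{-1/2}$, the last components of $M_\nu(\theta)$ and $M_\nu(\theta_0)$ are uniformly separated for large $\sigma$. For bounded $\sigma$, write $\beta=r\gamma$ with $r>0$ and $|\gamma|=1$, and put $z=x^t\gamma$. Lemma 2.1 and symmetry give
$$z\{F(rz,v)-F(x^t\beta_0,v_0)\}\ge\epsilon^*|z|-|z|e^{v-r|z|}\ge\epsilon^*z^2/K-e^v/r .$$
Integrating, we get $|M_\nu(\theta)-M_\nu(\theta_0)|\ge\epsilon^*\lambda/K-e^v/r$, which is bounded away from 0 for large $r$. This proves i).

We may take $\delta<c$. Let $\hat M_N$ be the vector of left sides of the weighted equations, divided by $N$, and let $\Delta=|\hat M_N-M_N(\theta_0)|$. The areas are independent and their contributions are bounded, so $E\Delta^2=O(m^{-1})$. If $\Delta<\delta$, a solution exists and $|\hat\theta-\theta_0|\le\Delta/c$. The functions $\psi_i(k,\cdot)$ take values in $[0,1]$ and are uniformly Lipschitz on bounded sets. Hence there is a constant $C$ such that $|\hat h_i-\psi_i(y_{i\cdot},\theta_0)|\le C\Delta$, whether or not $\Delta<\delta$. The denominator of the RSL is at least $\psi_i^2(0,\theta_0)P_{\theta_0}(y_{i\cdot}=0)$, which is bounded away from 0. □

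PROOF OF THEOREM 5.2. The argument following (7.6) shows that $\sigma_0\ne\sigma_1$. Put $n=n_1$ and $\mu_k=E_\theta\{h_1^k(1-h_1)^{n+1-k}\}$. Then
$$\psi_1(k,\theta)=\frac{\mu_{k+1}}{\mu_k+\mu_{k+1}}\quad(0\le k\le n),\qquad\sum_{k=0}^{n+1}\binom{n+1}k\mu_k=1 .$$
So $\psi_1(\cdot,\theta)$ determines the $\mu_k$, and hence $F$ and $f$ in area 1. These determine $\sigma$, because $f$ decreases strictly along level curves of $F$. (The law of $y_{1\cdot}$ also determines $F$ and $f$, which shows that the model is identifiable.) Consequently $\eta=|\psi_1(k,\theta_0)-\psi_1(k,\theta_1)|>0$ for some $k$.

Fix an outcome $H$ of the first copy of the design with $y_{1\cdot}=k$. It has probability at least some $c_0>0$ under both parameter values. Let $T_r$ be the contribution of the other copies to the moment statistics. It is a sum of $r-1$ independent, identically distributed vectors. These have the same finite rational support and the same mean under $\theta_0$ and $\theta_1$.

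Translate the support so that it contains 0. It then generates a lattice, of rank $\ell$ say, and both covariance matrices are nonsingular on the span of this lattice. By the local limit theorem (Bhattacharya and Ranga Rao (1976), §22), the point probabilities of $T_r$ equal the approximating normal density times the volume of a lattice cell, with a uniform error $o(r^{-\ell/2})$. The two normal densities have the same center. Summing over the lattice points within distance $\sqrt r$ of this center, we get
$$\sum_z\min\{P_{\theta_0}(T_r=z),P_{\theta_1}(T_r=z)\}\ge c_1>0$$
for large $r$.

On $H$, the predictor $\hat h_1$ is a function of $T_r$, which is independent of $H$. Moreover, $\sum_{j=0}^1\{\hat h_1-\psi_1(k,\theta_j)\}^2\ge\eta^2/2$. The numerators of the two RSLs therefore add up to at least $c_0c_1\eta^2/2$. Their denominators are at most 1, and the result follows. □
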